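# Scale-Free Bisection Search for Nonparametric Dynamic Pricing with Inventory Constraint

Claude

*Autonomous unpublished manuscript*

A firm sells $C$ units of one product over $T$ periods without knowing its demand function. Lei, Jasin and Sinha obtained regret $O(\sqrt\theta)$ when inventory and horizon grow in proportion to $\theta$, demand is smooth, revenue is strongly concave, and the optimal price lies in a known bounded interval. We keep only monotone demand and concave revenue. Prices may be unbounded, and neither the price level nor the sales volume is known. We give one heuristic that earns at least $p\,(S-K\sqrt S-KB)$ for every price $p$ simultaneously. Here $S$ is the deterministic sales volume at $p$, $K$ is an absolute constant, and $B$ is the double logarithm of the factor by which an initial guess misses the price level. Apart from $K$ and $B$, this is the classical guarantee for a firm that knows its demand. We also determine, up to constants and outside one extreme regime, the smallest fraction of revenue that must be lost in the worst case. Over wide price ranges this fraction has order $\theta^{-1/3}$, rather than $\theta^{-1/2}$.

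*Key words:* revenue management; pricing; nonparametric learning; bisection search; relative regret; minimax bounds.

## 1. Introduction.

A firm that knows its demand function can do well with a single price. Gallego and van Ryzin [11] showed that the optimal static price collects at least a fraction $1-1/(2\sqrt S)$ of the deterministic revenue, where $S$ is the number of units it is planned to sell. Their guarantee involves no smoothness constant, no range of prices, and no relation between inventory and horizon.

Guarantees for unknown demand depend on such quantities. The sharpest one for a single product is Theorem 3 of Lei, Jasin and Sinha [15], which gives regret $O(\sqrt\theta)$ when inventory and horizon are both multiplied by $\theta$. The exponent is optimal. However, the theorem needs a twice differentiable, bi-Lipschitz demand function, two-sided curvature bounds, and a known bounded interval containing the optimal price. Its constant depends on all of these and on the ratio of inventory to horizon. This paper shows that the guarantee of [11] survives, up to an absolute constant and a doubly logarithmic term, without any of this information.

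**The proposed heuristic.** Our heuristic estimates the order of magnitude of sales, then that of prices, and then runs a bisection search on the reciprocal of the price. We prove three results.

1. The heuristic competes with every price $p$ at an error governed by $p$ and the sales volume at $p$ (Theorem 1). This contains the bound of [15], and it remains meaningful when no optimal price exists.
2. Let $n$ be the expected number of customers willing to pay the lowest price. Apart from the doubly logarithmic term, the fraction of revenue lost is $O(C^{-1/2}+n^{-1/3})$, uniformly over demand functions (Theorem 2).
3. When prices range over $[1,H]$, the minimax fraction lost has order
$$\min\Big\{1,\ \frac1{\sqrt C}+\min\Big\{n^{-1/3},\sqrt{H/n}\Big\}+\frac{\log\log H}{\min\{C,n\}}\Big\}$$
(Theorem 3). The lower bound leaves out only the case in which $n>C$ and $H$ is doubly exponential in $\sqrt C$.

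**Related literature.** Besbes and Zeevi [4] and Wang et al. [21] preceded [15], with bounds $O(\theta^{3/4}\log^{1/2}\theta)$ and $O(\sqrt\theta\log^{4.5}\theta)$. Later work reached square-root regret, up to logarithms, for several customer types (Chen and Gallego [7]) and for networks (Miao and Wang [16], Chang et al. [6]). These papers assume smooth demand on a known bounded price set.

A second stream replaces smoothness constants by regularity, with valuations in $[0,1]$. Babaioff et al. [3] obtain regret $O((C\log T)^{2/3})$, and $O(\sqrt C\log T)$ with a demand-dependent constant when $C/T$ is small. We use their capped revenue function. Without inventory, Singla and Wang [18] obtain $O(\sqrt T\log T)$, and Paes Leme et al. [17] bound the number of queries needed to find a good price. These guarantees are additive in units of the highest possible price. They give no information when that price is far above the optimal one.

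Multiplicative guarantees are known when experiments are free and inventory is unlimited. A fraction $1-\varepsilon$ of the optimal revenue requires about $\varepsilon^{-3}$ sampled valuations (Dhangwatnotai et al. [8], Huang et al. [12]). Tang et al. [19] study the same question with posted-price queries and show that some information on scale is indispensable. Jin et al. [13] use one sampled valuation and $O(\varepsilon^{-3})$ queries on a reciprocal price grid. Exploring in this way and then committing gives a lost fraction of order $T^{-1/4}$, up to logarithms. Our exponent $1/3$ has the same origin as theirs, and the proofs of Theorems 2 and 3 adapt ideas from [8, 12].

On the technical side, the three-point elimination rule comes from Agarwal et al. [1]. Relaxing confidence levels as the accuracy approaches its final value is a device of Audibert and Bubeck [2]. Carpentier et al. [5] use a similar device to remove logarithms from the final error in one-dimensional convex optimization. Our search for the price level is a weighted-median version of noisy binary search [9, 14, 20]. The description of regularity by convexity of reciprocal demand is classical; see Ewerhart [10]. Our analysis must in addition pay for every experiment in time and inventory, under noise that grows without bound as the price rises.

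**Remainder of this paper.** Section 2 gives the model, Section 3 the heuristic and the theorems, and Section 4 the proofs of the upper bounds. Section 5 concludes. The lower bound and two technical lemmas are proved in the appendices.

## 2. Problem Formulation.

### 2.1. Model setting.

The inventory $C$ and the horizon $T$ are positive integers. At most one unit is sold per period, so we may assume $C\le T$. Put $\rho=C/T$.

In period $t$ the firm posts either a price $p_t\in[\underline p,\infty)$, where $\underline p\ge0$, or a shut-off price $p_\infty$ that yields no demand. Given the past, the demand $D_t$ is Bernoulli with mean $\lambda(p_t)$. Write $r(p)=p\lambda(p)$. The firm knows $C$, $T$ and $\underline p$, but not $\lambda$.

**Modeling Assumptions**

**R1.** The function $\lambda:[\underline p,\infty)\to[0,1]$ is nonincreasing, tends to zero, and is positive at some positive price.

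**R2.** The function $1/\lambda$ is convex, with $1/0=\infty$.

We call such a function *regular*. Kinks, flat pieces, a jump to zero and heavy tails are all allowed. A price cap $\bar p$ is covered by setting $\lambda=0$ above $\bar p$ and posting $p_\infty$ in place of higher prices.

Assumption R2 expresses concavity of revenue in the demand rate. Indeed, suppose that demand is continuous and strictly decreasing and that revenue is a concave function $\tilde r$ of the rate, as in [15]. In terms of $g=1/\lambda$, the price equals $g\,\tilde r(1/g)$. This is increasing and concave in $g$, so its inverse is convex. Every instance of [15] is therefore regular.

### 2.2. The stochastic and deterministic pricing problems.

An admissible policy $\pi$ chooses prices from past observations, possibly at random, and posts $p_\infty$ once the inventory is gone. Its expected revenue is $J^\pi$. Define
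$$s(p)=\min\{\lambda(p),\rho\},\qquad S(p)=Ts(p),\qquad f(p)=p\,s(p),\qquad f^*=\sup_p f(p).$$
The deterministic revenue is
$$J^D=Tf^*=\sup_p\,pS(p).$$
Lemma 4 below shows that $J^\pi\le J^D<\infty$ for every $\pi$. In the setting of [15], the supremum is attained at the optimal static price $p^D$, and $J^D$ is the benchmark used there.

### 2.3. Performance metric and problem size.

The regret is $\mathcal R^\pi=J^D-J^\pi$, and the *relative regret* is $\mathcal R^\pi/J^D$. We impose no asymptotic scaling. Let
$$n=T\lambda(\underline p),\qquad u=s(\underline p),\qquad n_0=Tu=\min\{C,n\}.$$
We measure the price level by the price at which sales halve,
$$p^h=\inf\{p:s(p)\le u/2\}.$$
It is finite by R1. It is positive even if $\underline p=0$, because $1/s$ is convex, nondecreasing and finite near zero, hence continuous at zero.

The heuristic starts from an arbitrary guess $p_0>0$. The quality of the guess enters only through
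$$B=\log_2\log_2\big(4\max\{p^h/p_0,\ p_0/p^h\}\big)\ge1 .$$
From now on, $O(\cdot)$ hides absolute constants only.

## 3. Main Results.

### 3.1. Preliminary ideas.

The function $1/f$ is convex in the reciprocal price $x=1/p$. One search therefore handles scarce and abundant inventory, and an unbounded range of high prices becomes a bounded interval.

Two difficulties remain. A low price can consume inventory very quickly, so we cap the sales in each experiment. A high price produces rare sales and noisy revenue, so we let the target accuracy depend on the prices being tested.

### 3.2. The heuristic: Scale-Free Bisection Search.

**Capped Sampling Subroutine.** $CapSamp(p,N)$

a. Post $p$ until $N$ periods have passed or $\lceil\rho N\rceil$ units have been sold in this call.

b. If $X$ units were sold, return $\hat s(p)=\min\{X/N,\rho\}$.

**Scale-Free Bisection Dynamic Pricing Algorithm (SF-BDPA).** Follow the steps below until time or inventory runs out.

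**Step 1: Estimating the Sales Volume**

For $j=0,1,\dots$, set $v_j=2^{-j}\rho$ and run $CapSamp(\underline p,\lceil 8\ln(e+Tv_j)/v_j\rceil)$. At the first $j$ with $\hat s(\underline p)\ge v_j$, set $v=v_j$ and go to Step 2.

**Step 2: Locating the Price Level**

For $i\in\mathbb Z$, let $z_i=\max\{\underline p,64^ip_0\}$ and initialize the weight $\omega_i=(1+|i|)^{-2}$. For $\tau=1,2,\dots$, do:

a. Let $c$ be the least index with $\sum_{i\le c}\omega_i\ge\frac12\sum_i\omega_i$. Run $CapSamp(\cdot,\lceil300/v\rceil)$ at $z_{c-1}$ and at $z_{c+1}$. A price *passes* if its estimate is at least $v/8$.

b. If $z_{c-1}$ fails, halve $\omega_i$ for all $i\ge c$. If both prices pass, halve $\omega_i$ for all $i\le c$. Otherwise cast a vote for $c$.

c. End the loop if $\tau\ge\tau_0:=\lceil200\ln(e+Tv)\rceil$ and at least $\tau/2$ votes have been cast.

Let $\hat\imath$ be a median vote. Set $p^L=z_{\hat\imath-3}$, $F=2^{26}p^Lv$ and $\alpha=2^{-29}$.

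**Step 3: Shrinking the Interval of Reciprocal Prices**

Let $I_1=[a_1,b_1]=[0,1/p^L]$. In round $k=1,2,\dots$, with $I_k=[a_k,b_k]$, do:

a. Set $\eta_k=(TFb_k)^{-1/2}$. If $b_k-a_k\le\eta_kb_k$, *commit* to the price $1/b_k$ for the rest of the season.

b. Otherwise let $y_l=a_k+l(b_k-a_k)/4$ for $l=1,2,3$. For the *levels* $j=\lfloor\log_2(1/\eta_k)\rfloor,\dots,1,0$, in this order:

- Run $CapSamp(1/y_l,\lceil48(j+1)4^{-j}T\rceil)$ for each $l$. Put $\hat\varphi_l=\hat s(1/y_l)/(y_lF)$ and $\gamma=2^j\eta_k$.
- If $\max\{\alpha,\hat\varphi_2,\hat\varphi_3\}-\hat\varphi_1>3\gamma$, end the round with the *left cut* $I_{k+1}=[y_1,b_k]$.
- Otherwise, if $\max\{\hat\varphi_1,\hat\varphi_2\}-\hat\varphi_3>3\gamma$, end the round with the *right cut* $I_{k+1}=[a_k,y_3]$.

c. If level $0$ produces no cut, stop. A call with $N\ge T$ exhausts time or inventory, so the season is already over.

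We write $J^{SF}$ and $\mathcal R^{SF}$ for the revenue and regret of this heuristic.

**Theorem 1.** *There is an absolute constant $K$ such that, for all $C$, $T$, $p_0$, every regular $\lambda$, and every price $p$ with $S(p)>0$,*
$$J^{SF}\ \ge\ pS(p)\left(1-\frac K{\sqrt{S(p)}}-\frac{KB}{n_0}\right).$$
*In particular, if $J^D$ is attained at $p^D$, then*
$$\mathcal R^{SF}\le Kp^D\big(\sqrt{S(p^D)}+B\big).$$

Under the scaling $(\theta C,\theta T)$, the quantities $p^D$ and $B$ stay fixed and $S(p^D)$ is proportional to $\theta$. This recovers the $O(\sqrt\theta)$ bound of [15] without its smoothness, slope, curvature or price-range assumptions. Moreover, a guess that is wrong by a factor $2^{2^{\sqrt{S(p^D)}}}$ does not change the order of the bound.

**Remark 1.** To compare with the additive bounds of [3, 18], suppose prices lie in $[0,\bar p]$, and use $\bar p/\sqrt C$ as both floor and guess. Lower prices earn at most $\bar p\sqrt C$, so Theorem 1 gives regret $O(\bar p\sqrt C)$. This consequence is much weaker than the theorem. For example, if $S(p^D)=C$ and $\bar p=\sqrt C\,p^D$, it is vacuous, while Theorem 1 gives relative regret $O(C^{-1/2})$.

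### 3.3. The worst-case fraction of revenue lost.

An optimal price may sell very few units, or may not exist. Since Theorem 1 holds for every price, we can compare instead with a slightly worse price that sells more.

**Theorem 2.** *For every regular $\lambda$,*
$$\frac{\mathcal R^{SF}}{J^D}=O\left(\frac1{\sqrt C}+\frac1{n^{1/3}}+\frac B{n_0}\right).$$
*If $\underline p>0$ and $\lambda$ vanishes above $H\underline p$, then $n^{-1/3}$ may be replaced by $\sqrt{H/n}$.*

To show that all these terms are needed, fix $1\le n\le T$ and $H\ge8$. Let $\Lambda(n,H)$ consist of the regular functions with $\underline p=1$ and $T\lambda(1)=n$ that vanish above $H$. Put $B_H=\log_2\log_2(4H)$ and
$$\Psi=\min\left\{1,\ \frac1{\sqrt C}+\min\Big\{n^{-1/3},\sqrt{H/n}\Big\}+\frac{B_H}{\min\{C,n\}}\right\}.$$

**Theorem 3.** *Suppose that $n\le C$ or $B_H\le\sqrt C$. There are absolute constants $K_1,K_2>0$ such that*
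$$K_1\Psi\ \le\ \inf_\pi\sup_{\lambda\in\Lambda(n,H)}\frac{\mathcal R^\pi}{J^D}\ \le\ K_2\Psi .$$
*The lower bound holds for policies that know $n$ and $H$. SF-BDPA with $p_0=1$ attains the upper bound without knowing either.*

For $C=T=n=H=\theta$, the minimax relative regret has order $\theta^{-1/3}$. An informed firm loses nothing when $C=T$, so this entire loss is due to learning. Thus the relative rate $\theta^{-1/2}$ of [15] cannot hold uniformly over price ranges.

## 4. Proof of Results.

### 4.1. Outline of the Proofs and Key Lemmas.

Let $\sigma$ be the smaller of $T$ and the period of the $C$th sale. For the analysis we let the heuristic continue after $\sigma$ with unlimited time and inventory, but count only periods $t\le\sigma$.

**1. Combining Time and Inventory**

Define the *load* of a period with price $p$ as $w(p)=\max\{1,\lambda(p)/\rho\}$. Then $r(p)=f(p)w(p)$. Let
$$\mathcal L=\sum_{t\le\sigma}\big(f^*-f(p_t)\big)w(p_t).$$

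**Lemma 1.** *(i) Given the history at any stopping time, the expected load of the remaining periods up to $\sigma$ is at most $2T$.*

*(ii) $\mathcal R^{SF}\le J^D/(2\sqrt C)+\mathbb E\mathcal L$.*

**2. Bounding the Revenue Loss in Steps 1 and 2**

Let $\mathcal L_3$ be the part of $\mathcal L$ incurred in Step 3.

**Lemma 2.** *There is an event $E$, determined before Step 3 begins, on which Steps 1 and 2 terminate and*
$$f^*\le F,\qquad f(p^L)\ge2\alpha F,\qquad s(p^L)>u/2,\qquad f(p)\le f(p^L)\ \text{ for all }p\le p^L.\tag{1}$$
*Moreover, $\mathbb E[\mathcal L-\mathcal L_3\mathbf 1_E]=O\big(J^D(B+\ln(e+n_0))/n_0\big)$.*

**3. Bounding the Revenue Loss in Step 3**

Let $\Delta(p)=1-f(p)/f^*$.

**Lemma 3.** *Conditionally on any outcome of Steps 1 and 2 that satisfies (1), and for every $p\ge p^L$ with $S(p)>0$,*
$$\mathbb E\mathcal L_3=O\Big(J^D\big(\Delta(p)+S(p)^{-1/2}\big)\Big).$$

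A final convexity argument removes the constant in front of $\Delta(p)$. The following two lemmas are used throughout and are proved in Appendix B.

**Lemma 4.** *(i) The function $x\mapsto1/f(1/x)$ is convex. In particular, $f$ is quasi-concave.*

*(ii) If $s(z)\le u/2$, then $f^*\le zu$.*

*(iii) Let $(P,Q)$ be a random pair with $0\le Q\le\lambda(P)$ and $q=\mathbb EQ\in(0,\rho]$. Then the price $p=\mathbb E[PQ]/q$ satisfies $s(p)\ge q$ and $f(p)\ge\mathbb E[PQ]$. Consequently $J^\pi\le J^D$ for every $\pi$.*

**Lemma 5.** *Given the past, a call $CapSamp(p,N)$ has expected load at most $N+1/\rho$, and for $\varepsilon>0$,*
$$\mathbb P\big(|\hat s(p)-s(p)|\ge\varepsilon\big)\le2\exp\left(-\frac{N\varepsilon^2}{2(s(p)+\varepsilon)}\right).$$

### 4.2. Proof of Lemma 1.

We have $w(p_t)\le1+\lambda(p_t)/\rho$. The conditional expectation of the remaining sum of $\lambda(p_t)$ equals the expected remaining sales, which are at most $C$. This proves (i).

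Let $W=\sum_{t\le\sigma}w(p_t)$. Since $r=fw$,
$$\mathcal R^{SF}=f^*\,\mathbb E[T-W]+\mathbb E\mathcal L .$$
The stopped martingale $M=\sum_{t\le\sigma}(D_t-\lambda(p_t))$ has mean zero and $\mathbb EM^2\le\mathbb E\sum_{t\le\sigma}\lambda(p_t)\le C$.

If $\sigma=T$, then $W\ge T$. Otherwise exactly $C$ units were sold, and $W\ge(C-M)/\rho=T-M/\rho$. Hence
$$\mathbb E[T-W]\le\frac{\mathbb EM^+}\rho=\frac{\mathbb E|M|}{2\rho}\le\frac T{2\sqrt C}.\qquad\square$$

### 4.3. Proof of Lemma 2.

**Analysis of Step 1.** Let $j_0$ be the first index with $v_{j_0}\le u/2$. Since $v_0\ge u$, we have $v_{j_0}>u/4$.

If $v_j\ge2u$, Lemma 5 with $\varepsilon=v_j/2$ bounds the probability of stopping at $j$ by $2/(Tv_j)$. With $\varepsilon=u/2$, it bounds the probability of continuing past $j_0$ by $2/(Tv_{j_0})$. Summing a geometric series, we find that with probability at least $1-16/n_0$, Step 1 stops by $j_0$ and
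$$u/4<v<2u.\tag{2}$$
The calls with $j\le j_0$ have total expected load
$$\sum_{j\le j_0}O\big(\ln(e+Tv_j)/v_j\big)=O\big(\ln(e+n_0)/u\big).$$

**Analysis of Step 2.** Assume (2). Let $i^*$ be the least index with $s(z_{i^*})\le u/2$. Then
$$64^{i^*-1}p_0\le p^h\le z_{i^*}=64^{i^*}p_0,$$
so $\ell:=\log_2\big(3(1+|i^*|)^2\big)=O(B)$.

For $i<i^*$ we have $s(z_i)>u/2>v/4$. For $i>i^*$, Lemma 4(ii) gives $s(z_i)\le u/64<v/16$.

Call an iteration *faulty* if one of its tests fails at an index below $i^*$ or passes at an index above $i^*$. Apply Lemma 5 with $\varepsilon=s(z_i)/2$ in the first case and $\varepsilon=v/16$ in the second. Given the past, an iteration is faulty with probability at most $4e^{-300/64}<1/20$.

Let $X_\tau$ count the faults in the first $\tau$ iterations. By binomial domination and Hoeffding's inequality,
$$\mathbb P\big(X_\tau>\tau/10\text{ for some }\tau\ge\tau_0\big)\le\sum_{\tau\ge\tau_0}e^{-\tau/200}=O(1/n_0).$$
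Suppose this event does not occur.

An iteration that is not faulty leaves $\omega_{i^*}$ unchanged, and any vote it casts is within one of $i^*$. An iteration without a vote halves at least half of the total weight, which is initially less than $3$. If $U_\tau$ counts the iterations without a vote, then
$$(1+|i^*|)^{-2}\,2^{-X_\tau}\le3\,(3/4)^{U_\tau},\qquad\text{so}\qquad U_\tau\le\tfrac52(X_\tau+\ell).$$
Thus Step 2 stops by iteration $\tau_1=\max\{\tau_0,\lceil10\ell\rceil\}$. When it stops, there are at least $\tau/2$ votes, of which at most $\tau/10$ are faulty. Therefore $|\hat\imath-i^*|\le1$.

**The event $E$.** Let $E$ be the event that (2) holds and Step 2 stops by iteration $\tau_1$ with $|\hat\imath-i^*|\le1$. We have shown that $\mathbb P(\bar E)=O(1/n_0)$.

On $E$ we have $\hat\imath-3\le i^*-2$. Hence $s(p^L)>u/2>v/4$ and $f(p^L)\ge2\alpha F$. Also $z_{i^*}\le64^4p^L$, so Lemma 4(ii) gives $f^*\le z_{i^*}u\le F$.

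The last claim in (1) is trivial if $p^L=\underline p$. Otherwise $p^L\le z_{i^*-1}/64$, so $f(p)\le p^Lu<f(z_{i^*-1})$ for $p\le p^L$. Quasi-concavity then gives $f(p^L)\ge f(p)$.

Finally, consider the first time at which one of the following happens: Step 1 stops with $v\ge2u$, Step 1 continues past $j_0$, Step 2 stops, or Step 2 completes $\tau_1$ iterations. This stopping time determines $E$, and the expected load up to it is $O((B+\ln(e+n_0))/u)$. Each unit of load costs at most $f^*$, and $f^*/u=J^D/n_0$. On $\bar E$, the conditional expected loss afterwards is at most $2J^D$ by Lemma 1(i). Adding the two contributions proves the lemma. $\square$

### 4.4. Bounding the Revenue Loss in One Round of Step 3.

We condition on (1) here and in Section 4.5. On $[0,b_1]$ define $\varphi(x)=f(1/x)/F$, with $\varphi(0)=0$, and let $h=1/\varphi$. Then $h$ is convex, $\varphi$ is quasi-concave with values in $[0,1]$, and $\varphi(b_1)\ge2\alpha$.

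Let $m_k=\sup_{I_k}\varphi$. This sequence is nonincreasing, and $m_1=f^*/F$. We will use the inequality
$$a-b\le1/b-1/a\qquad(0\le b\le a\le1,\ a>0).\tag{3}$$

**Geometry of a round.** Consider a round $k$ that does not commit, and write $\varphi_l=\varphi(y_l)$. Its left and right *margins* are
$$d^-=\max\{\alpha,\varphi_2,\varphi_3\}-\varphi_1,\qquad d^+=\max\{\varphi_1,\varphi_2\}-\varphi_3 .$$
We claim that
$$d_k:=\max\{d^-,d^+\}=\max\{\alpha,\varphi_1,\varphi_2,\varphi_3\}-\min_l\varphi_l .\tag{4}$$
Both margins are at most the right-hand side. If $\varphi_1\le\varphi_3$, the minimum is $\varphi_1$ and $d^-$ attains the bound. If $\varphi_3<\varphi_1$, the minimum is $\varphi_3$. Quasi-concavity then gives $\varphi_3\ge\varphi(b_1)>\alpha$, so $d^+$ attains the bound.

Put $\beta=8/\alpha^2$. Suppose $d_k<\alpha/2$. By (4), every $\varphi_l$ exceeds $\alpha/2$, so the three values $h(y_l)$ differ by at most $D=4d_k/\alpha^2$. Each quarter of $I_k$ is adjacent to $[y_1,y_2]$ or to $[y_2,y_3]$. Extending the chord of $h$ over that segment gives $h\ge\min_lh(y_l)-D$ on $I_k$. Hence
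$$h(y_l)-1/m_k\le\beta d_k\qquad\text{if }d_k<\alpha/2 .\tag{5}$$
Using (3) in this case, and $m_k\le1$ otherwise, we always have
$$m_k-\varphi_l\le\beta d_k .\tag{6}$$

Every cut retains $y_2$, so $m_k-m_{k+1}\le\beta d_k$. Moreover, a cut on a side with positive margin has $m_{k+1}=m_k$. Indeed, if $d^->0$, then one of $y_2,y_3,b_1$ has a larger value than $y_1$, and quasi-concavity gives $\varphi\le\varphi_1$ to the left of $y_1$. Likewise, $d^+>0$ gives $\varphi\le\varphi_3$ on $[y_3,b_1]$.

**Accuracy of a round.** Let $i_k$ be the largest $j\ge0$ with $5\cdot2^j\eta_k<d_k$, or zero if there is none. Since $d_k\le1$, this is one of the levels of the round, and
$$d_k\le10\cdot2^{i_k}\eta_k .\tag{7}$$

At level $j$ apply Lemma 5 with $\varepsilon=\gamma y_lF$. Since $s(1/y_l)\le y_lF$, $\gamma\le1$ and $y_l\ge b_k/4$,
$$\mathbb P\big(|\hat\varphi_l-\varphi_l|\ge\gamma\big)\le2\exp(-N\gamma^2b_kF/16)\le2e^{-3(j+1)} .$$
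Let $G_k$ be the event that every estimate computed at a level $j\ge i_k$ of round $k$ has error less than $2^j\eta_k$. Given the history at the start of the round,
$$\mathbb P(\bar G_k)\le\sum_{j\ge i_k}6e^{-3(j+1)}\le\tfrac12\,4^{-i_k}.\tag{8}$$

At a level with accurate estimates, both estimated margins are within $2\gamma$ of the true ones. A cut at that level therefore has true margin above $\gamma$, and a cut must occur if $d_k>5\gamma$.

Call a cut *sound* if the margin on its side exceeds $2^{i_k}\eta_k$. We have shown that, on $G_k$, no level below $i_k$ is reached and the round either makes a sound cut or is the last round. Sound cuts preserve $m_k$.

**A committing round.** For such a round, set $i_k=0$ and let $G_k$ be the sure event. The function $x\varphi(x)=s(1/x)/F$ is nondecreasing, so $\varphi(b_k)\ge(a_k/b_k)m_k$. Therefore
$$m_k-\varphi(b_k)\le\eta_k .\tag{9}$$

**The charge of a round.** Call round $k$ *live* if $m_k\ge\alpha$. The live rounds form an initial segment. Set $m_{k+1}=m_k$ if round $k$ is the last. Charge each live round the amount
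$$Z_k=\sum_{t\le\sigma,\ t\text{ in round }k}\big(m_k-\varphi(1/p_t)\big)w(p_t)\ +\ 2(m_k-m_{k+1})\sum_{t\le\sigma,\ t\text{ after round }k}w(p_t).$$
Then
$$\mathcal L_3\le F\sum_{k\text{ live}}Z_k .\tag{10}$$
For a period in a live round $k$, this follows by telescoping $m_1-m_k$. For any other period, let $k'$ be the first round that is not live. The loss per unit of load is at most $Fm_1\le2F(m_1-m_{k'})$, which the second terms cover.

Consider a live round that does not commit. At each of its levels,
$$4^{-j}T\ge\eta_k^2T=1/(Fb_k)\ge2^{-26}/\rho .$$
By Lemma 5, the levels $j\ge i_k$ therefore have expected load $O((i_k+1)4^{-i_k}T)$.

Lower levels and a decrease of $m_k$ occur only on $\bar G_k$. Apply Lemma 1(i) at the end of level $i_k$ for the former, and at the end of the round for the latter. Together with (6)–(8), this gives
$$\mathbb E[Z_k\mid\text{start of round }k]=O\big(Td_k(i_k+1)4^{-i_k}\big)=O\big(T\eta_k2^{-i_k/2}\big).\tag{11}$$
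By (9), the final bound also holds for a committing round.

### 4.5. Proof of Lemma 3.

Fix $p\ge p^L$, and let
$$x=1/p,\qquad \eta^\circ=\max\{(TFx)^{-1/2},\ m_1-\varphi(x)\}.$$
Since $F\ge f^*$, we have $\eta^\circ\le S(p)^{-1/2}+\Delta(p)$. Also $TF\le J^D/(2\alpha)$. By (10) and (11), it suffices to prove
$$\mathbb E\sum_{k\text{ live}}\eta_k2^{-i_k/2}=O(\eta^\circ).\tag{12}$$
Let $\kappa$ be the first round that does not end with a right cut.

**Part 1: Rounds up to $\kappa$.** For $k\le\kappa$ we have $I_k=[0,(3/4)^{k-1}b_1]$. Thus $\eta_k$ grows by the factor $2/\sqrt3$ per round, starting from $\eta_1\le\eta^\circ$. In particular $\kappa$ is finite, because $\eta_k\ge1$ forces a commitment.

Suppose $\eta_k\ge\eta^\circ$. Then $b_k\le x$. If $d^+>0$, then $\varphi(x)\le\varphi_3$, and so
$$d^+\le m_1-\varphi(x)\le\eta_k .$$
Hence no right cut in this round is sound. By (8), the run of right cuts continues with conditional probability at most $1/2$. Splitting the sum at the first index where $\eta_k$ reaches $\eta^\circ$ gives
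$$\mathbb E\sum_{k\le\kappa}\eta_k\le\frac{2\eta^\circ}{\sqrt3}\left[\sum_{j\ge1}\Big(\frac{\sqrt3}2\Big)^j+\sum_{j\ge0}\Big(\frac1{\sqrt3}\Big)^j\right]\le11\eta^\circ .\tag{13}$$

**Part 2: Rounds after $\kappa$.** Such rounds exist only if round $\kappa$ made a left cut. Condition on the history through that cut, and put $\eta=\eta_\kappa<1$.

All later intervals lie in $[b_\kappa/4,b_\kappa]$, so $\eta\le\eta_k\le2\eta$. Their lengths shrink by the factor $3/4$ per round, so there are $O(\log(2/\eta))$ later rounds.

By (8), $G_k$ has conditional probability at least $1/2$. Both $i_k$ and liveness are determined at the start of round $k$. Hence
$$\mathbb E\sum_{k>\kappa,\ k\text{ live}}2^{-i_k/2}\le2\,\mathbb E\sum_{k>\kappa,\ k\text{ live}}2^{-i_k/2}\mathbf 1_{G_k}.\tag{14}$$
We show that the last sum is $O(1)$ on every sample path. The final round contributes at most one. Every other contributing round makes a sound cut, and there are two cases.

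*Case 1: $d_k\ge\alpha/2$.* By (7), $2^{-i_k/2}=O(\sqrt\eta)$. These rounds contribute $O(\sqrt\eta\log(2/\eta))=O(1)$ in total.

*Case 2: $d_k<\alpha/2$.* For live rounds define the endpoint gaps
$$V_k^-=h(a_k)-1/m_k,\qquad V_k^+=h(b_k)-1/m_k,$$
which lie in $[0,\infty]$. Between consecutive live rounds, any left cut, sound or not, satisfies
$$V^-_{k+1}\le\tfrac34V^-_k,\qquad V^+_{k+1}\le V^+_k .\tag{15}$$
The second inequality holds because $m_{k+1}\le m_k$. For the first, assume $V_k^-<\infty$ and take $z\in I_{k+1}$ with $h(z)\le1/m_{k+1}+\varepsilon$. We can write $y_1=\mu a_k+(1-\mu)z$ with $0\le\mu\le3/4$. Convexity gives
$$h(y_1)-1/m_{k+1}\le\mu\big(h(a_k)-1/m_{k+1}\big)+\varepsilon\le\tfrac34V^-_k+\varepsilon .$$
Letting $\varepsilon\to0$ proves (15). Right cuts satisfy the symmetric inequalities.

Now take a sound left cut in Case 2 with $i_k=i$. Since the round is live, $d^-\le m_k-\varphi_1$. By (3), (5) and (7),
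$$2^i\eta<d^-\le V^-_{k+1}\le\beta d_k\le20\beta\,2^i\eta .$$
By (15), at most $1+\log_{4/3}(20\beta)$ left cuts can leave $V^-$ in this range. The same count applies to right cuts. Case 2 therefore contributes $O(\sum_{i\ge0}2^{-i/2})=O(1)$.

By (14), the rounds after $\kappa$ contribute $O(\mathbb E\eta_\kappa)$ to (12). Combining this with (13) proves (12). $\square$

### 4.6. Proof of Theorems 1 and 2.

We first show that, for an absolute constant $K_0\ge1$ and every price $p$ with $S(p)>0$,
$$\frac{\mathcal R^{SF}}{J^D}\le K_0\left(\Delta(p)+\frac1{\sqrt{S(p)}}+\frac B{n_0}\right).\tag{16}$$
This is trivial if $n_0<1$. Otherwise, since $S(p)\le n_0\le C$, both $C^{-1/2}$ and $\ln(e+n_0)/n_0$ are $O(S(p)^{-1/2})$. Lemma 3 extends to $p<p^L$, because (1) then gives $\Delta(p^L)\le\Delta(p)$ and $S(p^L)\ge S(p)/2$. Lemmas 1–3 now yield (16).

**Theorem 1.** Fix $p$. Let $\delta=1/(2K_0)$, and choose $p'$ with $\Delta(p')\le\varepsilon$. Apply Lemma 4(iii) to the pair that equals $(p,s(p))$ with probability $\delta$ and $(p',s(p'))$ otherwise. We obtain a price $p''$ with
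$$S(p'')\ge\delta S(p),\qquad\Delta(p'')\le\delta\Delta(p)+\varepsilon .$$
Use (16) at $p''$ and let $\varepsilon\to0$. This gives
$$\frac{\mathcal R^{SF}}{J^D}\le\frac{\Delta(p)}2+\xi,\qquad\text{where }\ \xi=K_0\left(\sqrt{\frac{2K_0}{S(p)}}+\frac B{n_0}\right).$$
If $\xi\le1/2$, then $1-\Delta(p)/2-\xi\ge(1-\Delta(p))(1-\xi)$, so $J^{SF}\ge pS(p)(1-\xi)$. If $\xi>1/2$, then $J^{SF}\ge0\ge pS(p)(1-2\xi)$.

This proves the first claim with $K=(2K_0)^{3/2}$. The second follows because $S(p^D)\le n_0$. $\square$

**Theorem 2.** We may assume $n\ge1$. For $\delta\in(0,1]$, put $q=\min\{\rho,\delta\lambda(\underline p)\}$. For any price $p'$, we claim that some price $p$ satisfies
$$S(p)\ge\min\{C,\delta n\},\qquad f(p)\ge(1-\delta)f(p').$$
If $\lambda(p')\ge q$, take $p=p'$. Otherwise, randomize between $\underline p$ and $p'$ so that the mean demand rate is $q$. The probability of $\underline p$ is at most $\delta$, and Lemma 4(iii) with $Q=\lambda(P)$ supplies $p$.

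Take $\delta=n^{-1/3}$, apply (16), and let $f(p')\to f^*$. This proves the first bound.

If $\lambda$ vanishes above $H\underline p$, take $\delta=1/H$. When $\lambda(p')<q$ we now have $r(p')\le H\underline p\,\lambda(p')\le r(\underline p)$. The randomization then loses no revenue, so $f(p)\ge f(p')$, and (16) gives the second bound. $\square$

## 5. Conclusion and Future Work.

Concavity of revenue is enough to learn a price at a cost of the same order as the classical bound for static pricing with known demand. Ignorance of the price level adds a doubly logarithmic term, and this term cannot be removed. Over wide price ranges, the worst-case fraction of revenue lost also contains a term of order $n^{-1/3}$, which additive bounds do not reveal.

Two limitations remain. The constant $K$ produced by our proof is very large, and we make no claim about numerical performance. Also, Theorem 3 does not cover the case $n>C$ with $B_H>\sqrt C$. There the firm has spare customers to whom it can offer high prices, and a search that approaches the price level from above may improve the last term of $\Psi$.

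## Appendix A: Proof of Theorem 3.

With $p_0=1$ we have $B\le B_H$, so the upper bound follows from Theorem 2. For the lower bound, fix a policy and put
$$q_0=n/T,\qquad m=\min\{H,n^{1/3}\},\qquad\mu=\sqrt{m/n},\qquad A=\max\{4,m/2\}.$$
Then $\mu$ is the middle term of $\Psi$. Also $A\le H/2$ and $m/2\le A\le4m$. Sections A.1 and A.2 together give a lower bound of order $C^{-1/2}+\mu$. Section A.3 supplies the last term.

### A.1. Abundant Inventory: $C\ge2n/A$.

Here $C^{-1/2}\le\sqrt2\,\mu$. Let $P=A-1$, $q=2q_0/A\le1/2$ and $\varepsilon=\mu/4\le1/4$. Writing $y=p/P$, define
$$\lambda_\pm(p)=\begin{cases}2q_0/(p+1),&1\le p\le P,\\ q/\big(y\pm\varepsilon(y-1)\big),&P\le p\le2P,\\0,&p>2P.\end{cases}$$
The slopes of $1/\lambda_\pm$ on the first two pieces are $1/(qA)$ and $(1\pm\varepsilon)/(qP)$. They are in nondecreasing order because $\varepsilon A\le m\mu\le1$. Hence $\lambda_\pm\in\Lambda(n,H)$.

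The revenue rate is at most $Pq$ on $[1,P]$, and it equals $Pq/(1\pm\varepsilon(1-1/y))$ on $[P,2P]$. It is maximized at $P$ under $\lambda_+$ and at $2P$ under $\lambda_-$. Since $Tq\le C$, in both cases $J^D=T\max r\le2TPq$.

Under $\lambda_+$, a period with $p_t\ge4P/3$, including shut-off, loses at least $Pq\varepsilon/5$. Under $\lambda_-$, a period with $p_t<4P/3$ loses at least as much.

The two demand functions differ only on $[P,2P]$. There $|\lambda_+-\lambda_-|\le q\varepsilon$ and $q/2\le\lambda_-\le1/2$. The Kullback–Leibler divergence per period is thus at most
$$\frac{(\lambda_+-\lambda_-)^2}{\lambda_-(1-\lambda_-)}\le4q\varepsilon^2 .$$
Over the season it is at most $4Tq\varepsilon^2=m/(2A)\le1$. By Pinsker's inequality, for every $t$,
$$\mathbb P_+(p_t\ge4P/3)+\mathbb P_-(p_t<4P/3)\ge1-1/\sqrt2>1/4 .$$
The two regrets sum to at least $TPq\varepsilon/20$. One of the relative regrets is therefore at least $\varepsilon/80=\mu/320$.

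### A.2. Scarce Inventory: $C<2n/A$.

Here $C^{-1/2}\ge\mu/2$ and $\rho<q_0/2\le1/2$. Let $1/\lambda$ be affine on $[1,2]$ with $\lambda(1)=q_0$ and $\lambda(2)=\rho$, and let $\lambda=0$ above $2$. Then $J^D=2C$.

On $[1,2]$, revenue is an affine function of the demand rate with slope $(q_0-2\rho)/(q_0-\rho)\le1$. Hence every price, including shut-off, satisfies
$$r\le2\rho+\tfrac32(\lambda-\rho)-\tfrac12|\lambda-\rho| .$$
With $X\le C$ denoting total sales, summation gives
$$\mathcal R^\pi\ge\tfrac12\,\mathbb E\Big[C-X+\sum_t|\lambda(p_t)-\rho|\Big].$$

Realize $D_t=\mathbf 1\{U_t\le\lambda(p_t)\}$ with independent uniform variables $U_t$, and let $Y=\sum_t\mathbf 1\{U_t\le\rho\}$. Then $\mathbb E|X-Y|\le\mathbb E\sum_t|\lambda(p_t)-\rho|$, so $\mathcal R^\pi\ge\frac12\mathbb E|Y-C|$.

The binomial variable $Y$ has variance $V\ge C/2$ and fourth central moment at most $3V^2+V\le5V^2$. Hölder's inequality gives $\mathbb E|Y-C|\ge\sqrt{V/5}$. The relative regret is at least $1/(4\sqrt{10C})$.

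### A.3. The Cost of Finding the Price Level.

If $n>C$, the hypothesis gives $B_H/C\le C^{-1/2}$, and nothing more is needed. Assume $n\le C$.

Let $M=\lfloor\log_2H\rfloor+1\ge4$. For $0\le i<M$, define $\lambda_i(p)=q_0\mathbf 1\{p\le2^i\}$, which belongs to $\Lambda(n,H)$. Under $\lambda_i$ we have $J^D=Tq_02^i$. A period loses at least $q_02^i/2$ unless $p_t\in(2^{i-1},2^i]$.

Compare these instances with a reference process whose observations are independent Bernoulli variables of mean $\min\{q_0,1/2\}$, whatever the price. Extend the policy arbitrarily to all histories of that process. Each observation has likelihood ratio at most $4^{q_0}$ with respect to the reference. Indeed, the ratio is at most $1/(1-q_0)$ if $q_0\le1/2$, and at most $2$ otherwise. Since the price intervals are disjoint,
$$\sum_i\mathbb P_i\big(p_t\in(2^{i-1},2^i]\big)\le4^{q_0(t-1)} .$$

For $t-1\le(\log_2M)/(4q_0)$, the right-hand side is at most $\sqrt M\le M/2$. The relative regret, averaged over $i$, is therefore at least
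$$\frac14\min\left\{1,\frac{\log_2M}{4n}\right\}.$$
Finally, $B_H\le2\log_2M$. Taking the larger of this bound and the bound from A.1 or A.2 proves the theorem. $\square$

## Appendix B: Proof of Key Lemmas.

### B.1. Proof of Lemma 4.

The function $g=1/s=\max\{1/\lambda,1/\rho\}$ is convex and nondecreasing.

(i) We have $1/f(1/x)=x\,g(1/x)$, which is the perspective of $g$ and hence convex. Its sublevel sets are intervals, so the superlevel sets of $f$ are intervals.

(ii) For $p\le z$, clearly $f(p)\le zu$. For $p>z$, we may assume $g(z)<\infty$. Convexity gives
$$g(p)\ge g(z)+(p-z)\frac{g(z)-g(\underline p)}{z-\underline p}\ge\frac2u+\frac{p-z}{zu}\ge\frac p{zu}.$$

(iii) By (ii) and R1, $r\le f^*/\rho<\infty$, so $p$ is finite. Jensen's inequality, under the probability measure with density $Q/q$, gives
$$\frac1{\lambda(p)}\le\frac1q\,\mathbb E\left[\frac Q{\lambda(P)}\mathbf 1\{Q>0\}\right]\le\frac1q .$$
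Thus $s(p)\ge q$ and $f(p)\ge pq=\mathbb E[PQ]$.

For a policy with positive revenue, let $P$ be its price in a uniformly random period and let $Q=\lambda(P)$, with $PQ=0$ at shut-off. Then $\mathbb EQ\le\rho$, and so $J^\pi=T\,\mathbb E[PQ]\le J^D$. $\square$

### B.2. Proof of Lemma 5.

If $\lambda(p)\le\rho$, the load of the call is its length, which is at most $N$. Otherwise its expected load equals its expected sales divided by $\rho$, which is at most $\lceil\rho N\rceil/\rho\le N+1/\rho$.

Let $Y\sim\mathrm{Bin}(N,\lambda(p))$ be the sales that the call would make without the cap. Then $\hat s(p)=\min\{Y/N,\rho\}$. Couple $Y$ with $Y'\sim\mathrm{Bin}(N,s(p))$ so that $Y'\le Y$, with equality if $\lambda(p)\le\rho$. In both cases,
$$|\hat s(p)-s(p)|\le|Y'/N-s(p)|.$$
Bernstein's inequality for $Y'$ gives the claim. $\square$
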